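\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\LD}{\backslash}
\newcommand{\Neg}{\mathord{\sim}}
\newcommand{\hK}{\hat{K}}
\newcommand{\hU}{\hat{U}}
\newcommand{\op}{\mathit{op}}
\newcommand{\cut}{\mathit{cut}}
\newcommand{\del}{\mathit{del}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Thf}{\mathrm{Th}^{\mathrm{f}}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\SOA}{\mathrm{SOA}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\DM}{\mathsf{DM}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\Un}{\mathsf{Un}}
\newcommand{\Wf}{\mathsf{Wf}}
\newcommand{\mk}{\mathsf{mk}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\one}{\mathsf{one}}
\let\phi\varphi

\begin{document}
\title{First Degree Entailment with Set-Triggered Announcements:\\
Second-Order Lower Bounds}
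\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of the epistemic First Degree Entailment of
Sedl\'ar, Pun\v{c}och\'a\v{r} and Tedder (LORI 2019) when the epistemic
relations are equivalences and the abstract updates are specialized to public
announcements of arbitrary sets. If announcements cut links, the logic is
many-one equivalent to full second-order logic. If they delete situations, it
is many-one equivalent to true second-order arithmetic when atoms keep their
truth values under updates, and to full second-order logic when they need not.
The lower bounds need only one agent and use neither common knowledge nor an
iteration operator. With unchanging atoms, both one-agent logics become
decidable if De Morgan negation is made Boolean.
\end{abstract}

\section{Introduction}

Sedl\'ar, Pun\v{c}och\'a\v{r} and Tedder \cite{SPT} enrich the epistemic
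version of First Degree Entailment (FDE) due to Fagin et al.\ \cite{FHV} with
group modalities and a connective $\LD$. The formula $\phi\LD\psi$ says that
every update triggered by a set of $\phi$-situations leads to $\psi$. Their
update relation is arbitrary, and they prove that the resulting logic is
decidable and has a finite axiomatization. They propose to go on by adding
introspection axioms and by specializing the relation to familiar kinds of
update, and they ask which kinds remain decidable once iteration is added.

We show that decidability and axiomatizability are both lost for the most
familiar kind, public announcement to S5 agents, even with one agent and no
iteration. We also find the exact degree of each resulting logic (Section
\ref{sec:ann}). The two usual implementations of announcement, deleting
situations and cutting links, turn out to differ. Assume, as is customary, that
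announcements do not change atomic facts. Then deletion yields second-order
arithmetic, while link cutting yields full second-order logic. The gap is due
to De Morgan negation (Section \ref{sec:neg}). Under the same assumption, the
two classical logics coincide, are decidable for one agent, and do not exceed
second-order arithmetic for any number of agents.

\textit{Related work.} Deletion goes back to Plaza \cite{Plaza}; for link
cutting see \cite{BL}. Our frames are update universes in the sense of van
Benthem \cite{Benthem}, and atoms that may change under announcements are
studied in \cite{HHI}. Paraconsistent announcements of a given formula are
treated in \cite{Rivieccio,OD}. Arbitrary Public Announcement Logic \cite{APAL}
quantifies over \emph{definable} sets in classical models, so results about it
do not directly apply here. It collapses to epistemic logic for one S5 agent,
is undecidable for several \cite{ADF}, and has a $\Sigma^1_1$-hard
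satisfiability problem when common knowledge is added \cite{GK}. Satisfiability
with iterated announcements is $\Sigma^1_1$-complete \cite{MM}. Modalities over
submodels also occur in model theory \cite{SS}. The simplest of our deletion
frames are built on the powerset frames of Medvedev's and Skvortsov's logics,
recently shown to be undecidable \cite{AK,Pawlowski}. Those two logics are in
$\Pi^0_1$ and $\Sigma^0_1$, respectively (see \cite{AK}).

Closest to our results are the reductions of second-order logic to modal and
relevant logics with propositional quantifiers \cite{Kremer,AT}, a line of work
begun by Fine \cite{Fine}. In particular, Antonelli and Thomason \cite{AT}
treat two S5 modalities. Coding graphs by partitions is familiar from that
setting, and a root that sees the whole graph is the spy point of \cite{BS}. We
use S.~K.~Thomason's theorem on modal consequence \cite{Thomason} as a black
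box. The new difficulty is that an announcement binds no variable and may
destroy the structure being described. Our proofs show that link cutting allows
the damage to be detected, whereas deletion with unchanging atoms obeys a
L\"owenheim--Skolem theorem.

\section{FDE with announcements}\label{sec:ann}

We define the frames (Subsection \ref{sec:def}), explain them
(\ref{sec:informal}) and state the main results (\ref{sec:results}). The proofs
are in the appendix.

\subsection{Update language and announcement frames}\label{sec:def}

We recall the setting of \cite{SPT}. Let $Ag$ be a finite non-empty set of
agents. Formulas are built from countably many variables using
$\Neg,\land,\lor,\supset,\LD$ and $K_G,K^*_G$ for non-empty $G\subseteq Ag$. A
\emph{group update frame} $\langle S,\{R_a\}_{a\in Ag},R,\star\rangle$ has
reflexive relations $R_a$, a relation
$R\subseteq S\times\mathscr{P}(S)\times S$ and an involution $\star$; we call
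$x^\star$ the \emph{dual} of $x$. A valuation $v$ assigns subsets of $S$ to
variables. The connectives $\land,\lor,\supset$ are classical, $K_G$ is the box
of $\bigcup_{a\in G}R_a$, $K^*_G$ is the box of the transitive closure of that
union, and
\begin{align*}
x\vDash\Neg\phi &\text{ iff } x^\star\not\vDash\phi,\\
x\vDash\phi\LD\psi &\text{ iff } z\vDash\psi \text{ whenever } RxYz
 \text{ and } \phi \text{ holds throughout } Y.
\end{align*}
With $\top:=p\supset p$, the formula $\neg\phi:=\phi\supset\Neg\top$ is Boolean
negation. Hence $\phi^\star:=\neg\Neg\phi$ says that $\phi$ holds at the dual.
We write $\equiv$ for material equivalence and let $\land$ bind more tightly
than $\supset$ and $\equiv$. Fix an agent $a$ and put
\[
K\phi:=K_{\{a\}}\phi\qquad \hK\phi:=\neg K\neg\phi\qquad
\Box\phi:=\top\LD\phi\qquad \Diamond\phi:=\neg\Box\neg\phi .
\]

A \emph{base} is a structure $B=\langle W,\{E_a\}_{a\in Ag},\star\rangle$,
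where $W$ is a non-empty set of \emph{points}, the $E_a$ are equivalence
relations and $\star$ is an involution. For non-empty $Z\subseteq W$, let
$\overline{Z}:=Z\cup\{w^\star\mid w\in Z\}$. We consider two operations on
bases:
\begin{itemize}
\item $\cut(B,Z)$ results from $B$ by removing from each epistemic relation all
pairs with exactly one member in $Z$;
\item $\del(B,Z)$ is the substructure of $B$ with domain $\overline{Z}$.
\end{itemize}
Let $\op\in\{\cut,\del\}$. The \emph{stages} of $B$ are the bases obtained from
$B$ by finitely many applications of $\op$. The group update frame
$\mathcal{F}_{\op}(B)$ consists of the pairs $(C,w)$, where $C$ is a stage and
$w$ a point of $C$. Its star and epistemic relations act within each stage as
they do in that stage. Its update relation is given by
\[
R\,(C,w)\,Y\,z \text{ iff } w\in Z \text{ and } z=(\op(C,Z),w),
\quad\text{where } Z=\{w'\mid (C,w')\in Y\}.
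\]
Thus $(C,w)\vDash\phi\LD\psi$ iff $(\op(C,Z),w)\vDash\psi$ for every $Z\ni w$
throughout which $\phi$ holds in $C$.

A valuation $v$ is \emph{factual} if there are sets $V(p)\subseteq W$ such that
$(C,w)\in v(p)$ iff $w\in V(p)$. For a class $\mathsf{C}$ of bases,
$\Th(\op,\mathsf{C})$ is the set of formulas true everywhere in
$\mathcal{F}_{\op}(B)$, for all $B\in\mathsf{C}$ and all valuations. Allowing
only factual valuations gives $\Thf(\op,\mathsf{C})$. We use four classes,
$\Un\subseteq\Cl\subseteq\DM\subseteq\All$:
\begin{itemize}
\item $\All$ contains all bases;
\item $\DM$ contains those in which $E_aww'$ implies $E_aw^\star w'^\star$, for
every agent;
\item $\Cl$ contains the \emph{classical} bases, in which $\star$ is the
identity;
\item $\Un$ contains the classical bases in which every epistemic relation is
universal.
\end{itemize}

\subsection{Informal interpretation}\label{sec:informal}

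A stage records what the agents know after a series of truthful announcements.
The theory $\Th$ uses the notion of validity of \cite{SPT}, on which a variable
may stand for any proposition, including one about knowledge. The theory $\Thf$
follows the convention of dynamic epistemic logic that variables describe facts
which communication does not alter. Both contain the logic $GrUpFDE$ of
\cite{SPT}.

Deletion has to retain the dual of each surviving point, since otherwise $\Neg$
could not be evaluated. One could instead discard the points whose duals are
excluded. This would not change the meaning of $\Box$, the only update operator
used in our lower bounds.

Link cutting retains the excluded points but separates them from the others.
Classically they can never be reached again. In FDE, the announced proposition
$Z$ may be both true and false at $w$, which means that $w\in Z$ and
$w^\star\notin Z$. After such an announcement, $K\phi$ at $w$ speaks about one
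side of the cut and $\Neg K\phi$ about the other.

\subsection{Non-axiomatizability and exact complexity}\label{sec:results}

Let $\SOL$ be the set of valid sentences of second-order logic under the
standard semantics, and $\SOA$ the set of true sentences of second-order
arithmetic. We write $\leq_m$ and $\equiv_m$ for computable many-one
reducibility and equivalence. The next three theorems hold for every $Ag$.
Their lower bounds use only the propositional connectives, $K$ and $\Box$.

\begin{theorem}\label{thm:cut}
$\Thf(\cut,\All)\equiv_m\Th(\cut,\All)\equiv_m\SOL$. The lower bound for $\Thf$
holds for formulas with one occurrence of $\LD$, and that for $\Th$ holds for
formulas without nested occurrences of $\LD$.
\end{theorem}

\noindent The idea is that one announcement splits an equivalence class into at
most two parts. Using a point at which the announcement is both true and false,
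a formula can inspect the excluded part and check that it contains nothing
important. Everything important is then still in the other part.

\begin{theorem}\label{thm:del}
$\Thf(\del,\All)\equiv_m\SOA$. Every formula outside this theory is refuted by
a factual valuation over a countable base.
\end{theorem}

\noindent Here the excluded part cannot be inspected. For the lower bound we
describe a grid, which has no proper substructure containing its origin.

\begin{theorem}\label{thm:frame}
If $\Un\subseteq\mathsf{C}\subseteq\All$, then
$\SOL\leq_m\Th(\del,\mathsf{C})$. If $\mathsf{C}$ is one of $\Un,\Cl,\DM,\All$,
then $\Th(\del,\mathsf{C})\equiv_m\SOL$.
\end{theorem}

It follows that none of these theories is recursively axiomatizable, or even
belongs to the analytical hierarchy. The same holds after adding an iterated
update operator, however it is interpreted on these frames.

The two degrees are distinct. True third-order arithmetic reduces to $\SOL$,
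while $\SOA$ is definable in third-order arithmetic, so $\SOL\not\leq_m\SOA$ by
Tarski's theorem. Moreover, validity under factual valuations over countable
bases is expressible in second-order arithmetic. So, for link cutting with
factual valuations, some formula with a single $\LD$ is satisfiable only over
uncountable bases.

\section{The role of De Morgan negation}\label{sec:neg}

Bases validate positive introspection and Boolean negative introspection. The
third principle proposed in \cite{SPT} is De Morgan negative introspection,
$\Neg K\phi\supset K\Neg K\phi$. It is valid in a base, for all agents, exactly
if the base is in $\DM$. Sufficiency is immediate; for necessity, evaluate it
at $w$ with a variable that fails exactly on the equivalence class of
$w^\star$. The class $\DM$ is closed under deletion, though not under cutting.
The class $\Cl$, on which $\Neg$ is Boolean, is closed under both.

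\begin{theorem}\label{thm:tame}
(a) For every $Ag$, $\Thf(\cut,\Cl)=\Thf(\del,\Cl)\leq_m\SOA$.
(b) If there is one agent, then $\Thf(\del,\DM)$ and $\Thf(\del,\Cl)$ are
decidable.
\end{theorem}

\noindent With factual valuations, then, link cutting for one agent in FDE is
strictly harder than for any number of classical agents with common knowledge.
For deletion with one agent, a single introspection axiom makes the difference
between decidability and second-order arithmetic. By Theorem \ref{thm:frame},
part (b) fails for arbitrary valuations.

\section{Conclusion}

The completeness and decidability results of \cite{SPT} cannot be extended to
public announcements over arbitrary S5 bases. The failure is as large as it
could be: by the argument for Lemma \ref{lem:upper} below, no class of group
update frames defined by a higher-order sentence has a theory harder than
$\SOL$.

Our lower bounds assume equivalence relations, and we have not determined the
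complexity for merely reflexive relations. We also leave open the one-agent
theory $\Th(\cut,\Cl)$, and the corresponding questions for belief upgrades.

\appendix
\section{Proofs}

We use two published results. The \emph{basic modal language} has Boolean
connectives and one box, written $[e]$. A pair $(\alpha,\beta)$ of its formulas
is \emph{separable} if some Kripke frame validates $\alpha$ but not $\beta$. We
may assume that $\alpha$ and $\beta$ share no variables.

\begin{fact}[\cite{Hintikka}]\label{fact:H}
Validity in finite type theory under the standard semantics is many-one
reducible to $\SOL$.
\end{fact}

\begin{fact}[\cite{Thomason}]\label{fact:T}
From a second-order sentence one can compute a pair $(\alpha,\beta)$ that is
separable iff the sentence is not valid.
\end{fact}

\noindent Thomason's reduction starts from the monadic second-order logic of
one binary relation, to which $\SOL$ is well known to reduce.

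\begin{lemma}\label{lem:upper}
If $\mathsf{C}$ is one of $\Un,\Cl,\DM,\All$, then $\Th(\op,\mathsf{C})$ and
$\Thf(\op,\mathsf{C})$ reduce to $\SOL$.
\end{lemma}
\begin{proof}
The class $\mathsf{C}$ is defined by a first-order sentence. A stage is a
finite tuple of relations on $W$, so the set of stages, the frame and the sets
$v(p)$ are objects of finite type over $W$. Writing out the definitions for a
given formula yields a sentence of finite type theory that is valid iff the
formula is in the theory. Apply Fact \ref{fact:H}.
\end{proof}

Truth at $(C,w)$ depends only on the stages of $C$. So if a class is closed
under $\op$, any formula satisfiable over it holds at a situation $(B,r)$ of
$\mathcal{F}_{\op}(B)$ for some $B$ in the class. We always choose satisfying
situations of this form.

\medskip\noindent\textit{Coding Kripke models.}
The following is shared by the proofs of Theorems \ref{thm:cut} and
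\ref{thm:del}. Valuations are factual, and a \emph{$p$-point} is a member of
$V(p)$. Fix a number $d$, a variable $k$, and three disjoint finite sets of
other variables, called \emph{labels}, \emph{constants} and \emph{markers}.
\emph{Modal formulas} are built from constants and markers using Boolean
connectives and a box $[\ell]$ for each label $\ell$. Their translation
$\dagger$ commutes with the Boolean connectives, and
\[
q^\dagger:=\hK q\qquad\qquad
([\ell]\theta)^\dagger:=K(\ell\supset(\theta^\dagger)^\star).
\]
A \emph{cell} of a base $C$ is an $E_a$-class. The cells form a Kripke model: a
constant or marker $q$ holds at $c$ iff $c$ contains a $q$-point, and
$c\to_\ell c'$ iff $c$ contains an $\ell$-point whose dual is in $c'$. By
induction, $(C,w)\vDash\theta^\dagger$ iff $\theta$ holds at the cell of $w$.

Given a point $r$, a cell is \emph{near} if it can be reached from the cell of
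$r$ along at most $d$ edges. Let $N(C)$ be the submodel of near cells, with the
cell of $r$ as its root. We write $N(C)\vDash\theta$ for truth at the root. If
$\theta$ has modal depth at most $d$, this is equivalent to
$(C,r)\vDash\theta^\dagger$. Put
\[
A_0\phi:=K\phi\qquad
A_{j+1}\phi:=K\phi\land\bigwedge_\ell K(\ell\supset(A_j\phi)^\star)\qquad
A\phi:=A_d\phi .
\]
Then $(C,r)\vDash A\phi$ iff $\phi$ holds at all points of near cells. Let
$\mk$ be the disjunction of the markers, and let
\[
\Wf:=k\land A\Big(\bigwedge_{q}(q\supset k\land k^\star)\land
(\mk\supset\neg k\land\neg k^\star\land\neg\mk^\star)\land
\bigwedge_{p\neq p'}\neg(p\land p')\Big),
\]
where $q$ ranges over labels and constants, and $p,p'$ over markers. The
$k$-points are the ones to be kept. A \emph{thinning} of $N(C)$ is a model
obtained from it by shrinking the extensions of markers.

\begin{lemma}\label{lem:thin}
Suppose $(C,r)\vDash\Wf$ and $N'$ is a thinning of $N(C)$. There is a set $Z$,
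consisting of all $k$-points of $C$ and some points satisfying $\mk$, such that
$c\mapsto c\cap Z$ is an isomorphism from $N'$ onto $N(\cut(C,Z))$, and
$c\mapsto c\cap\overline Z$ is one from $N'$ onto $N(\del(C,Z))$.
\end{lemma}
\begin{proof}
Let $Z$ consist of the $k$-points and, for each marker $p$, the $p$-points in
those near cells at which $p$ holds in $N'$. Note that $r\in Z$. Put $Z':=Z$
for cutting and $Z':=\overline Z$ for deletion. If a cell $c$ meets $Z'$, then
$c\cap Z'$ is a cell of the updated base.

By $\Wf$, each point of a near cell that carries a label or constant lies in
$Z$ together with its dual. Hence every near cell $c$ meets $Z$, the cell
$c\cap Z'$ satisfies the same constants as $c$, and its $\ell$-successors are
exactly the cells $c'\cap Z'$ with $c\to_\ell c'$. So the map is an isomorphism
apart from the markers.

Let $p$ be a marker and $w$ a $p$-point in a near cell $c$. By $\Wf$, $w$
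satisfies neither $k$ nor any other marker, and $w^\star\notin Z$. Therefore
$w\in Z'$ iff $p$ holds at $c$ in $N'$.
\end{proof}

Conversely, let $M$ be a Kripke model for the labels and constants, with root
$h$. We define a base $B(M)$ with a valuation. It has one cell $c_x$ for each
world $x$, and all agents have this partition. Its points come in disjoint
pairs $w\neq w^\star$, one pair for each item below. The table lists all
variables true at each point.
\begin{center}
\begin{tabular}{l|l|l}
item & $w$ & $w^\star$\\\hline
an edge $x\to_\ell y$ & in $c_x$; $\ell,k$ & in $c_y$; $k$\\
a world $x$ and a constant $q$ true at $x$ & in $c_x$; $q,k$ & in $c_x$; $k$\\
a world $x$ and a marker $p$ & in $c_x$; $p$ & in $c_x$; none\\
a world $x$ & in $c_x$; $k$ & in $c_x$; none
\end{tabular}
\end{center}
Denote the point $w$ of the last row by $t_x$, and let $r:=t_h$. Then $\Wf$
holds at $r$, and the cells form a copy of $M$ with all markers true
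everywhere. The points $t_x$ are the only $k$-points whose duals are not
$k$-points.

\medskip\noindent\textbf{Theorem \ref{thm:cut}.}
\textit{$\Thf(\cut,\All)\equiv_m\Th(\cut,\All)\equiv_m\SOL$. The lower bound
for $\Thf$ holds for formulas with one occurrence of $\LD$, and that for $\Th$
holds for formulas without nested occurrences of $\LD$.}

\begin{proof}
By Lemma \ref{lem:upper} and Fact \ref{fact:T}, it suffices to compute from
$(\alpha,\beta)$ a formula of the required form that is satisfiable iff the
pair is separable. Take labels $u,e$. The constants are the variables of
$\beta$, and the markers are the variables of $\alpha$ together with a new
variable $m$. Let $d$ be the modal depth of
\[
\theta:=\langle u\rangle\neg\beta\land[u]\alpha\land([u]m\supset[u][e]m).
\]
Define $\Phi:=\chi_0\land\Box\chi_1$, where
\begin{align*}
\chi_0&:=\Wf\land A\Big(\bigwedge_{p\text{ a marker}}\hK p\;\land\;
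  \hK(k\land\neg k^\star\land\neg\mk^\star)\Big),\\
\Test&:=A\hK\big(k\land(K\neg k)^\star\big),\\
\chi_1&:=\Test\supset\theta^\dagger .
\end{align*}

Suppose $(B,r)\vDash\Phi$ under a factual valuation. By $\chi_0$, all markers
hold throughout $N(B)$, so every reinterpretation $N'$ of the markers on $N(B)$
is a thinning. Take $Z$ from Lemma \ref{lem:thin} and let $C:=\cut(B,Z)$. Each
near cell of $C$ is $c\cap Z$ for a near cell $c$ of $B$. By $\chi_0$, it
contains a $k$-point $w$ with $w^\star\notin Z$. The cell of $w^\star$ in $C$
is disjoint from $Z$ and so contains no $k$-point. Thus $(C,r)\vDash\Test$,
whence $N'\vDash\theta$.

So $\theta$ holds in $N(B)$ under every interpretation of the markers. Let $D$
be the set of $u$-successors of the root. Interpreting $m$ as $D$ shows that
$D$ is closed under $\to_e$. By the other two conjuncts of $\theta$, the frame
$\langle D,\to_e\rangle$ validates $\alpha$ and refutes $\beta$.

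Conversely, let $\langle D,\to_e\rangle$ validate $\alpha$, and interpret the
constants so that $\beta$ fails somewhere. Obtain $M$ by adding a root $h$ with
$u$-edges to all members of $D$. Then $\theta$ holds at $h$ under every
interpretation of the markers. Clearly $\chi_0$ holds at $r$ in $B:=B(M)$. Let
$r\in Z$ and $C:=\cut(B,Z)$, and assume $(C,r)\vDash\Test$.

We claim that a near cell $c\subseteq c_x$ of $C$ contains all $k$-points of
$c_x$. By $\Test$, $c$ contains a $k$-point $w$ such that the cell of $w^\star$
in $C$ has no $k$-point. In particular $w^\star$ is not a $k$-point, so $w=t_x$
and $w^\star\in c_x$. The cut divides $c_x$ into at most two cells, and the one
containing $w^\star$ has no $k$-point. This proves the claim.

By the claim, the root of $N(C)$ contains all $u$-points. Hence every $c_x$
includes a near cell of $C$, which by the claim is unique and contains all
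$k$-points of $c_x$. Edges and constants are coded by $k$-points, so $N(C)$ is
a copy of $M$ with some interpretation of the markers. Therefore
$(C,r)\vDash\theta^\dagger$, and $(B,r)\vDash\Phi$. This settles the factual
case.

For arbitrary valuations, let $n$ be the nesting depth of $K$ and $\Neg$ in
$\chi_1$. Put $O\phi:=K\phi\land\phi^\star$ and
\[
\Phi':=\Phi\land O^n\bigwedge_q
\big((q\supset\Box q)\land(\neg q\supset\Box\neg q)\big),
\]
where $q$ ranges over the variables of $\chi_1$. The new conjunct holds under
all factual valuations. Suppose now that $(B,r)\vDash\Phi'$ under some $v$, and
let $v'$ be the factual valuation that agrees with $v$ at stage $B$. A cut can
be made from either of its sides, so $\Box$ at any $(B,w)$ ranges over all
$(\cut(B,Z),w)$. Hence $v$ and $v'$ agree on the variables of $\chi_1$ at
$(\cut(B,Z),w)$ whenever $w$ is within $n$ steps of $r$ along $E_a$ and
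$\star$. These values determine the truth of $\chi_1$ at $(\cut(B,Z),r)$. So
$(B,r)\vDash\Phi$ under $v'$. Thus $\Phi'$ is satisfiable iff $(\alpha,\beta)$
is separable.
\end{proof}

\medskip\noindent\textbf{Theorem \ref{thm:del}.}
\textit{$\Thf(\del,\All)\equiv_m\SOA$. Every formula outside this theory is
refuted by a factual valuation over a countable base.}

\begin{proof}
Under deletion we identify a stage with its domain, a non-empty set
$X=\overline X\subseteq W$. At $(X,w)$, the operator $\Box$ ranges over all
stages $X'$ with $w\in X'\subseteq X$.

The upper bound uses countable approximations in the style of \cite{Kueker}.
Fix $B$ and a factual valuation. If $\kappa$ maps finite subsets of $X$ to
finite subsets of $X$, call a stage $X'\subseteq X$ \emph{$\kappa$-closed} if
$\kappa(F)\subseteq X'$ for all finite $F\subseteq X'$.

\begin{lemma}\label{lem:LS}
For each formula $\phi$ and stage $X$ there is such a map $\kappa_{X,\phi}$
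with the following property. If $X'$ is $\kappa_{X,\phi}$-closed and $w\in X'$,
then $(X',w)\vDash\phi$ iff $(X,w)\vDash\phi$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:LS}.}
We use induction on $\phi$, for all $X$ at once. For variables, take the map
with constant value $\emptyset$. For $\Neg,\land,\lor,\supset$, take the
pointwise union of the maps for the immediate subformulas. For $K_G\psi$ and
$K^*_G\psi$, choose a finite refuting path for each $w$ at which the formula
fails in $X$, and add to $\kappa_{X,\psi}(F)$ the paths chosen for members of
$F$.

Let $\phi=\psi\LD\chi$. For each $w$ with $(X,w)\not\vDash\phi$, choose
$Z_w\ni w$ such that $\psi$ holds throughout $Z_w$ in $X$ and
$(\overline{Z_w},w)\not\vDash\chi$. Put
\[
\kappa_{X,\phi}(F):=\kappa_{X,\psi}(F)\cup\bigcup
\big\{\kappa_{\overline{Z_w},\chi}(F')\mid
w\in F,\ (X,w)\not\vDash\phi,\ F'\subseteq F\cap\overline{Z_w}\big\}.
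\]
Let $X'$ be closed under this map and let $w\in X'$. At points of $X'$, the
formula $\psi$ has the same truth value in both stages. So a set $Z$ refuting
$\phi$ at $(X',w)$ also refutes it at $(X,w)$, the resulting stage being
$\overline Z$ in both cases. Conversely, suppose $(X,w)\not\vDash\phi$. The
stage $\overline{Z_w\cap X'}=\overline{Z_w}\cap X'$ is
$\kappa_{\overline{Z_w},\chi}$-closed, so $\chi$ fails there at $w$. Hence
$Z_w\cap X'$ refutes $\phi$ at $(X',w)$. This proves Lemma \ref{lem:LS}.

\medskip
Every point lies in a countable $\kappa_{W,\phi}$-closed stage, which gives the
second claim of the theorem. A countable base, its stages and the sets $V(p)$
can be coded by sets of natural numbers. The truth conditions for a given
formula can then be written out in second-order arithmetic. Hence
$\Thf(\del,\All)\leq_m\SOA$.

We turn to the lower bound. The \emph{grid} is
$\langle\mathbb N^2,f_1,f_2\rangle$, where $f_1(i,j)=(i+1,j)$ and
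$f_2(i,j)=(i,j+1)$. The next lemma is standard, but we need its precise form.

\begin{lemma}\label{lem:grid}
From a sentence $\tau$ of second-order arithmetic one can compute a sentence
$\sigma=Q_1P_1\ldots Q_nP_n\,\mu$ with the following properties. The $P_i$ are
set variables, and $\mu$ is a Boolean combination of formulas
$P_i\subseteq P_j$ and $f_l[P_i]\subseteq P_j$. A structure with two unary
functions satisfies $\sigma$ iff it is isomorphic to the grid and $\tau$ is
true.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:grid}.}
In monadic second-order logic we can say that $f_1,f_2$ are commuting
injections, and that the structure is generated by an element $x$ such that no
$f_2^j(x)$ is in the range of $f_1$ and no $f_1^i(x)$ is in the range of $f_2$.
Then $(i,j)\mapsto f_1^if_2^j(x)$ is a surjective homomorphism from the grid,
and it is injective by cancellation.

In the grid, let $(i,0)$ represent $i$. Rows, columns and the diagonal are
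definable by reachability, so the map sending $(i,0),(j,0)$ to $(i,j)$ is
definable. Set quantifiers can therefore range over binary relations on
$\mathbb N$. With these, the recursive definitions of addition and
multiplication become explicit, and $\tau$ can be expressed. Finally, replace
individuals by singletons, which are definable from inclusion, and pass to
prenex form. This proves Lemma \ref{lem:grid}.

\medskip
Take $d=2$, labels $u,e_1,e_2$, constants $o,s$, and markers $m$ and $p_i,p_i'$
for $1\leq i\leq n$. Regard $\mu$ as a modal formula by reading
$P_i\subseteq P_j$ as $[u](p_i\supset p_j)$ and $f_l[P_i]\subseteq P_j$ as
$[u](p_i\supset[e_l]p_j)$. For $0\leq j\leq n$, define
\begin{align*}
\iota&:=\langle u\rangle o\land
  [u](\langle e_1\rangle s\land\langle e_2\rangle s),\\
\gamma_1&:=[u]m\supset[u]([e_1]m\land[e_2]m),\\
\gamma_2&:=\bigwedge_{l=1,2}[u](\langle e_l\rangle m\supset[e_l]m),\\
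\gamma_3&:=\langle u\rangle(o\land m)\land
  [u](m\supset[e_1]m\land[e_2]m)\supset[u]m,\\
\lambda_j&:=\iota\land[u]\Big(m\land\bigwedge_{i\leq j}(p_i\equiv\neg p'_i)
  \land\bigwedge_{i>j}(p_i\land p_i')\Big),\\
\Gamma&:=\Wf\land\lambda_0^\dagger\land
  \Box\big((\iota\supset\gamma_1\land\gamma_2\land\gamma_3)^\dagger\big).
\end{align*}
Let $\Psi_n:=\mu^\dagger$. Let $\Psi_{j-1}$ be
$\Diamond(\lambda_j^\dagger\land\Psi_j)$ if $Q_j=\exists$, and
$\Box(\lambda_j^\dagger\supset\Psi_j)$ if $Q_j=\forall$. For a stage $X\ni r$,
let $D(X)$ be the set of $u$-successors of the root of $N(X)$, with the
relations $\to_{e_1}$ and $\to_{e_2}$.

\begin{lemma}\label{lem:game}
If $(B,r)\vDash\Gamma$, then the two relations of $D(W)$ are total functions,
and $(B,r)\vDash\Psi_0$ iff $D(W)$ satisfies $\sigma$. Moreover, $\Gamma$ has a
model in which $D(W)$ is isomorphic to the grid.
\end{lemma}

\noindent Granted this, $\Gamma\land\Psi_0$ is satisfiable iff $\tau$ is true.
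Applying the construction to $\neg\tau$ and negating the result gives
$\SOA\leq_m\Thf(\del,\All)$.

\medskip\noindent\textit{Proof of Lemma \ref{lem:game}.}
Assume $(B,r)\vDash\Gamma$, and consider only stages containing $r$. Sending
each cell of a stage $X$ to the cell of $B$ that includes it is an injection.
It preserves the root, the edges and the truth of variables, in the forward
direction. In particular, near cells go to near cells, so $\Wf$ holds at
$(X,r)$.

Call $X$ \emph{$j$-good} if $N(X)\vDash\lambda_j$. Suppose $X$ is $j$-good for
some $j$, and let $T\subseteq D(X)$. Since $m$ holds throughout $D(X)$,
reinterpreting $m$ as $T$ is a thinning of $N(X)$. By Lemma \ref{lem:thin},
this thinning is isomorphic to $N(X')$ for some stage $X'$. It satisfies
$\iota$, which contains no markers, and hence by $\Gamma$ it satisfies
$\gamma_1,\gamma_2,\gamma_3$. We use three choices of $T$.
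\begin{itemize}
\item For $T=D(X)$, $\gamma_1$ shows that $D(X)$ is closed under both
relations.
\item For singletons $T$, $\gamma_2$ shows that both relations are functional
on $D(X)$. They are total by $\iota$.
\item For $T$ generated by a cell of $D(X)$ satisfying $o$, $\gamma_3$ shows
that $T=D(X)$. Such a cell exists by $\iota$.
\end{itemize}
All this applies to $W$, which is $0$-good. The injection $D(X)\to D(W)$ is
thus a homomorphism of structures with two total functions, and its image
contains a generator. So it is an isomorphism, and we identify $D(X)$ with
$D(W)$.

A $j$-good stage determines subsets $P_1,\ldots,P_j$ of $D(W)$, the extensions
of $p_1,\ldots,p_j$. Let $X$ be $(j-1)$-good. Every $j$-good $X'\subseteq X$
determines the same $P_1,\ldots,P_{j-1}$ as $X$. Indeed, deletion cannot make a
marker true at a cell, and for $i<j$ exactly one of $p_i,p_i'$ holds at each
member of $D(W)$ in both stages. Also, every $P_j\subseteq D(W)$ is determined
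by some $j$-good $X'\subseteq X$: use Lemma \ref{lem:thin} to shrink $p_j$ to
$P_j$ and $p_j'$ to $D(W)\setminus P_j$. By downward induction on $j$, a
$j$-good stage satisfies $\Psi_j$ at $r$ iff
$Q_{j+1}P_{j+1}\ldots Q_nP_n\,\mu$ holds in $D(W)$ of the sets it determines.
The case $j=0$ is the required equivalence.

For the last claim, let $M$ be the grid together with a root $h$ that has
$u$-edges to all grid points. Let $o$ hold only at $(0,0)$ and $s$ nowhere.
Form $B(M)$, and then make $s$ true at the duals of the $u$-points. Both $\Wf$
and $\lambda_0^\dagger$ hold at $r$. Let $X$ be a stage with
$N(X)\vDash\iota$, and say that an edge \emph{survives} if its pair of points
is in $X$. By $\langle u\rangle o$, the edge $h\to_u(0,0)$ survives and the
$o$-point is in $X$. If $h\to_ux$ survives, then $\langle e_l\rangle s$ holds
at $c_x\cap X$, so both $x\to_{e_l}f_l(x)$ and $h\to_uf_l(x)$ survive. By
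induction, all edges survive. Thus $N(X)$ is a thinning of $N(W)$, up to
isomorphism. The formulas $\gamma_1,\gamma_2,\gamma_3$ hold in $N(W)$ under
every interpretation of $m$, so $\Gamma$ holds at $r$. This proves Lemma
\ref{lem:game} and the theorem.
\end{proof}

\medskip\noindent\textbf{Theorem \ref{thm:frame}.}
\textit{If $\Un\subseteq\mathsf{C}\subseteq\All$, then
$\SOL\leq_m\Th(\del,\mathsf{C})$. If $\mathsf{C}$ is one of $\Un,\Cl,\DM,\All$,
then $\Th(\del,\mathsf{C})\equiv_m\SOL$.}

\begin{proof}
The upper bounds are in Lemma \ref{lem:upper}. Given $(\alpha,\beta)$, we
compute a formula $\Theta$ such that satisfiability over $\All$ implies
separability, and separability implies satisfiability over $\Un$. A base in
$\Un$ has no structure, so the Kripke frame will be stored in the valuation.

Write $\alpha,\beta$ using only variables, $\neg$, $\land$ and
$\langle e\rangle$. Let $I$ and $J$ be their respective sets of subformulas.
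These are disjoint, and we may assume $|I|\geq2$. We use variables $g,z,q_0,q_1$
and \emph{sort variables} $b$ and $m_\psi$, for $\psi\in I\cup J$. For
$i\in\{0,1\}$, put
\begin{gather*}
U\phi:=K(b\supset\phi)\qquad \hU\phi:=\hK(b\land\phi)\qquad
\pi^i_\psi:=\Diamond(q_i\land\hK m_\psi)\\
\one_\psi:=\neg\big(\hK(m_\psi\land z\land z^\star)\land
\hK(m_\psi\land\neg z\land\neg z^\star)\big).
\end{gather*}
Let $H_I$ be the conjunction of
\[
U(\pi^0_{\neg\psi}\equiv\neg\pi^0_\psi),\qquad
U(\pi^0_{\psi\land\chi}\equiv\pi^0_\psi\land\pi^0_\chi),\qquad
U(\pi^0_{\langle e\rangle\psi}\equiv\pi^1_\psi)
\]
for all $\neg\psi$, $\psi\land\chi$ and $\langle e\rangle\psi$ in $I$,
respectively. Define $H_J$ likewise. The formula $\Theta$ is the conjunction of
all instances of the following, where $y\neq y'$ are sort variables,
$i\in\{0,1\}$, and $\psi\neq\chi$ are in $I\cup J$:
\begin{itemize}
\item[(1)] $b\land K\big((y\supset\Box y)\land(\neg y\supset\Box\neg y)\land
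(y\equiv y^\star)\land\neg(y\land y')\big)$
\item[(2)] $K\Box(q_i\supset\Box q_i)$
\item[(3)] $\Diamond(g\land Kb)$
\item[(4)] $U\pi^0_\psi$, for $\psi\in I$ only
\item[(5)] $\Box(\Diamond g\land\hK m_\psi\supset\hU\pi^0_\psi)$
\item[(6)] $\Box\big(\Diamond g\land\one_\psi\land\one_\chi\land
\hU(\pi^0_\psi\land\pi^0_\chi)\supset U(\pi^i_\psi\equiv\pi^i_\chi)\big)$
\item[(7)] $\Box\big(\Diamond g\land\one_\psi\land\one_\chi\land
\hU(\pi^0_\psi\land\pi^1_\chi)\supset U(\pi^0_\psi\supset\pi^1_\chi)\big)$
\item[(8)] $\Box(\Diamond g\land H_I\supset U\pi^0_\alpha)$
\item[(9)] $H_J\land\hU\neg\pi^0_\beta$.
\end{itemize}

Suppose $(B,r)\vDash\Theta$, and let $c$ be the cell of $r$. Let $D$ and
$W_\psi$ be the sets of points of $c$ that satisfy $b$ and $m_\psi$ at stage
$W$. By (1), these sets are pairwise disjoint, $r\in D$, and the sort of a
point of $c$ is the same at all stages. If the dual of such a point is in $c$,
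it has the same sort. Call the members of the sets $W_\psi$ \emph{tokens}. For
a token $x$, put
\[
D_i(x):=\{w\in D\mid(\overline{\{w,x\}},w)\vDash q_i\}.
\]
If $x^\star\in c$, then $D_i(x^\star)=D_i(x)$. For every stage $X$ and every
$w\in D\cap X$,
\begin{equation}\tag{$*$}
(X,w)\vDash\pi^i_\psi \text{ iff } w\in D_i(x)
\text{ for some } x\in W_\psi\cap X .
\end{equation}
From right to left, announce $\{w,x\}$. From left to right, a stage witnessing
$\pi^i_\psi$ contains some $x\in W_\psi$, and (2) carries $q_i$ at $w$ from
that stage down to $\overline{\{w,x\}}$.

By (3), there is a stage $X_0\ni r$ with $(X_0,r)\vDash g$ and
$X_0\cap c\subseteq D$. For a set $T$ of tokens, let
$X_T:=\overline{X_0\cup D\cup T}$. Then $(X_T,r)\vDash\Diamond g$, and the
tokens in $X_T$ are the members of $T$ and those of their duals that lie in
$c$. Taking $T=\{x\}$ in (5) shows that $D_0(x)\neq\emptyset$. Next take
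$T=\{x,x'\}$, with $x\in W_\psi$, $x'\in W_\chi$ and $\psi\neq\chi$. Then
$\one_\psi$ and $\one_\chi$ hold at $(X_T,r)$, since neither $z\land z^\star$
nor $\neg z\land\neg z^\star$ distinguishes a point from its dual. So (6), (7)
and $(*)$ give, for tokens of different sorts:
\begin{itemize}
\item[(a)] if $D_0(x)$ meets $D_0(x')$, then $D_0(x)=D_0(x')$ and
$D_1(x)=D_1(x')$;
\item[(b)] if $D_0(x)$ meets $D_1(x')$, then $D_0(x)\subseteq D_1(x')$.
\end{itemize}
By (4) and (a), for every token and every $\psi\in I$ there is a token in
$W_\psi$ with the same $D_0$ and $D_1$. As $|I|\geq2$, it follows that (a) and
(b) hold for all pairs of tokens.

Thus the sets $D_0(x)$ partition $D$ into \emph{blocks}, and each block is
represented in every $W_\psi$ with $\psi\in I$. Moreover, $D_1(x)$ is a union
of blocks that depends only on $D_0(x)$. Define a Kripke frame on the blocks by
\[
D_0(x)\to_eD_0(x')\text{ iff }D_0(x)\subseteq D_1(x').
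\]
By $(*)$, at a stage $X\supseteq D$ the formula $\pi^0_\psi$ defines the set of
blocks $\|\psi\|_X:=\{D_0(x)\mid x\in W_\psi\cap X\}$, and $\pi^1_\psi$ defines
the set of blocks with a successor in $\|\psi\|_X$. By (9), the sets
$\|\psi\|_W$ for $\psi\in J$ are the truth sets under a valuation that refutes
$\beta$. Now take any valuation on the frame. Let $T$ consist of the tokens
$x\in W_\psi$, for $\psi\in I$, such that $\psi$ is true at $D_0(x)$. Then
$\|\psi\|_{X_T}$ is the truth set of $\psi$, so $(X_T,r)\vDash H_I$. By (8),
$\alpha$ is true at all blocks. Hence $(\alpha,\beta)$ is separable.

Conversely, let $\langle D,\to_e\rangle$ validate $\alpha$, and fix a valuation
on it that refutes $\beta$. Put $W_\psi:=D\times\{\psi\}$ for $\psi\in I$, and
$W_\psi:=\{(x,\psi)\mid\psi\text{ is true at }x\}$ for $\psi\in J$. Let
$B\in\Un$ have as its domain the disjoint union of $D$ and the sets $W_\psi$.
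Fix $r\in D$ and a well-order of the domain. Interpret $b$ and $m_\psi$ as $D$
and $W_\psi$ at all stages. At $(X,w)$, let
\begin{itemize}
\item $g$ hold iff $X=D$;
\item $z$ hold iff $w$ is the least point of its sort in $X$;
\item $q_0$ hold iff $w\in D$ and $w=x$ for all tokens $(x,\psi)\in X$;
\item $q_1$ hold iff $w\in D$ and $w\to_ex$ for all tokens $(x,\psi)\in X$.
\end{itemize}
Then (1)--(3) hold. So does $(*)$, where $D_0(x,\psi)=\{x\}$ and $D_1(x,\psi)$
is the set of predecessors of $x$. At $(X,r)$, the formula $\Diamond g$ holds
iff $D\subseteq X$, and $\one_\psi$ holds iff $|W_\psi\cap X|\leq1$. This gives
(4)--(7) and (9). If $D\subseteq X$ and $(X,r)\vDash H_I$, then the sets
defined by $\pi^0_\psi$ for $\psi\in I$ are the truth sets under some valuation
on $\langle D,\to_e\rangle$. Since $\alpha$ is valid, (8) follows. Hence
$(B,r)\vDash\Theta$.
\end{proof}

\medskip\noindent\textbf{Theorem \ref{thm:tame}.}
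\textit{(a) For every $Ag$, $\Thf(\cut,\Cl)=\Thf(\del,\Cl)\leq_m\SOA$.
(b) If there is one agent, then $\Thf(\del,\DM)$ and $\Thf(\del,\Cl)$ are
decidable.}

\begin{proof}
Let $C$ be a base with a factual valuation, and assume that $\op=\del$ or $C$
is classical. Let $X$ be closed under the star and all epistemic relations of
$C$, and let $C|X$ be the substructure on $X$. We claim that, for $w\in X$,
\[
(C,w)\vDash\phi\text{ in }\mathcal F_{\op}(C)
\quad\text{iff}\quad
(C|X,w)\vDash\phi\text{ in }\mathcal F_{\del}(C|X).
\]
The proof is by induction on $\phi$, for all $C$ and $X$, and only the case of
$\psi\LD\chi$ needs comment. If $w\in Z$, then $\overline Z\cap X$ is closed in
$\op(C,Z)$, and the substructure on it is $\del(C|X,Z\cap X)$. By the induction
hypothesis, a refuting set $Z$ on the left therefore gives the refuting set
$Z\cap X$ on the right. Likewise, a refuting set on the right is also one on
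the left.

Taking $X$ to be the whole domain gives the equality in (a). The upper bound
follows from Lemma \ref{lem:LS} as before, since $\Cl$ is first-order definable
and closed under substructures.

For (b), note that the star of a base in $\DM$ maps cells onto cells. A cell
together with its image is thus a closed set, and by the claim we need only
consider bases with at most two cells. There $E_a$ is definable from one set.
Satisfiability over either class therefore translates effectively into
satisfiability of a monadic second-order sentence about a set with an
involution. We may write this sentence using only set variables, inclusion and
images under $\star$.

Let $\Omega$ be the set of orbits of the involution and $\Omega_1$ the set of
one-element orbits. Choose a representative of each orbit. A set of points is
described by the orbits whose representative it contains and the orbits whose
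representative's dual it contains. In this way, sets of points correspond to
pairs of subsets of $\Omega$ that agree on $\Omega_1$. Inclusion is
componentwise, and $\star$ swaps the components. Every non-empty set with a
distinguished subset arises in this way, up to isomorphism. So the problem
reduces to satisfiability in monadic second-order logic with identity alone,
which is decidable \cite{Behmann}.
\end{proof}

\end{document}
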